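# Change Detection of Unknown Markov Kernels without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a change between two unknown Markov kernels can be detected when the chain need not be ergodic. We construct a detector whose mean time between false alarms is at least $\gamma$ for every kernel on a countable space, and under a continuity condition on Polish spaces. Its delay is controlled by the overlap of the trajectories before and after the change. For lazy countable chains, an overlap of order $\log\gamma$ is sufficient and, in a minimax sense, necessary for fast detection. For random walks among unknown conductances on $\mathbb Z^d$, we find the order of the minimax delay jointly in $\gamma$ and the size of the change. For a fixed small change it is $\log\gamma$ when $d\le2$, $\log^2\gamma$ when $d=3$, and $\gamma$ when $d\ge4$.

## I. Introduction

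A monitor with no model of a system must recognize a fault by comparing the system with its own past. Chen, Tang and Gupta [1] did this for Markov chains using the maximum mean discrepancy (MMD). They obtained a mean delay (MD) logarithmic in the mean time between false alarms (MTBFA). They assume that both kernels are uniformly ergodic, and they leave the relaxation of this assumption open.

Subsequent kernel detectors also rely on mixing. Zhang et al. [2] treat uniformly ergodic hidden Markov models. Chen et al. [3] obtain delay $O(\log^2\gamma)$ at MTBFA $\gamma$ under geometric $\beta$-mixing. These methods compare stationary distributions, using an offset that depends on the mixing coefficients. Optimality results with both laws unknown are available for ergodic finite-alphabet sources [4] and independent data [5]. The e-detectors of [6] allow dependence when suitable e-processes are supplied. The conditional tests of [7] avoid mixing by comparing confidence bounds at individual covariates. To our knowledge, the optimal delay was not known for null recurrent or transient chains. Such a chain may visit each state only a few times, so that no row of its kernel can be estimated.

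**Our Contribution:** We remove ergodicity and identify the quantity that replaces it.

- Our detector controls the MTBFA with **no mixing, stationarity or recurrence assumption** (Theorem 2).
- It stops once the **overlap of the past and future trajectories** reaches order $\log\gamma$ (Theorem 3). A matching converse holds over every lazy countable base chain (Theorem 5).
- Positive recurrent chains have **logarithmic delay at any rate of convergence** (Theorem 4).
- On $\mathbb Z^d$ it has minimax-optimal order for $d\le3$. **From dimension four on, no detector improves in order on ignoring the data**, even for a small change at every state (Theorem 6).

Conditioning on alternate observations is Besag's coding device [8]. Our statistic pools unbiased MMD estimates [9] over sparsely populated bins, as in conditional independence testing [10]. The converse combines Lai's change of measure [11] with random-sign mixtures [12]. Path intersections also govern the detection of a hidden trail in a scenery [13], [14], and inference on a random environment from one trajectory is studied in [15].

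Section II collects the results we quote, and Section III sets up the problem. Section IV gives the detector and the theorems. All proofs are in the Appendix.

## II. Preliminaries

Let $\mathbb X$ be a Polish space. Let $k$ be a measurable characteristic kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS). Write $\phi(x)=k(x,\cdot)$. On countable spaces we take $k(x,y)=\mathbf 1\{x=y\}$, so the MMD is the $\ell^2$ distance. Positive constants $c,C$ may change from line to line.

A Hilbert-valued martingale started at zero, with increments of norm at most $a$, satisfies [16, Theorem 3.5]

$$\mathbb P(\|M_r\|\ge x)\le2e^{-x^2/(2ra^2)}.\tag{1}$$

Let $\mathcal C_{d,A}$ be the class of kernels $P(x,y)=w_{xy}/w_x$ on $\mathbb Z^d$, where $w_x=\sum_yw_{xy}$. The conductances $w_{xy}=w_{yx}$ lie in $\{0\}\cup[1/A,A]$. They are positive if $|x-y|\le1$ and zero if $|x-y|>A$. These weighted graphs satisfy volume doubling and the Poincaré inequality uniformly. Delmotte's theorem [17] therefore gives, for $t\ge1$,

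$$ct^{-d/2}e^{-C|x-y|^2/t}\,\mathbf 1\{|x-y|_1\le t\}\le P^t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\tag{2}$$

with constants depending only on $d,A$. It also gives a Harnack inequality, so bounded harmonic functions are constant.

Finally, let $Y$ be the walk with steps uniform on $\{x\in\mathbb Z^d:|x|\le1\}$. For $d\ge4$ and $\ell\ge2$, [18, Proposition 10.1.1] gives

$$\mathbb P\big(Y[0,\ell]\cap Y[2\ell,\infty)\ne\emptyset\big)\le C/\log\ell.\tag{3}$$

## III. Problem Formulation

We observe $X_0,X_1,\dots$, with filtration $(\mathcal F_t)$ and an arbitrary initial law. Any randomization of the detector is included in $\mathcal F_0$. Under $\mathbb P_\tau$, the transition from $X_t$ uses the kernel $P$ if $t<\tau$ and the kernel $Q$ if $t\ge\tau$. Both kernels are unknown. The first $m$ transitions serve as reference data, so $\tau\ge m$.

For an integer $\gamma\ge10$, we require $\mathrm{MTBFA}(T)=\mathbb E_\infty T\ge\gamma$. We measure delay by

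$$D_\varepsilon(T)=\inf\Big\{n:\ \sup_{\tau\ge m}\mathbb P_\tau(T>\tau+n\mid T>\tau)\le\varepsilon\Big\}$$

and by $\mathrm{MD}(T)=\sup_{\tau\ge m}\mathbb E_\tau[T-\tau\mid T>\tau]$. The suprema are over $\tau$ with $\mathbb P_\tau(T>\tau)>0$. Since $\mathrm{MD}\ge\varepsilon D_\varepsilon$, lower bounds on $D_\varepsilon$ also apply to MD.

### A. RKHS Embedding of Markov Bridges

A chain without an invariant probability still has transition laws and two-step bridge laws. Their embeddings are

$$\mu_P(x)=\mathbb E[\phi(X_1)\mid X_0=x],\qquad \mu_P(x,z)=\mathbb E[\phi(X_1)\mid X_0=x,\ X_2=z].$$

For the second we fix a Borel version that is valid for every starting point $x$.

**Assumption 1.** For each $\sigma\in\{1,\frac12,\frac14,\dots\}$, a countable Borel partition $\Pi_\sigma$ of $\mathbb X$ is known such that:

(a) $\mu_P(x)$ and $\mu_Q(x)$ each oscillate by at most $\sigma/16$ on every cell;

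(b) $\mu_P(x,z)$ and $\mu_Q(x,z)$ each oscillate by at most $\sigma/16$ on every product of two cells.

On a countable space we use singletons, and **the assumption holds for all kernels**. On a continuous space some restriction is needed, because every non-repeating sequence is a trajectory of a deterministic kernel.

A product $e$ of two cells is called a *key*. Its discrepancy is

$$\Delta_e=\inf_{(x,z)\in e}\|\mu_P(x,z)-\mu_Q(x,z)\|.$$

On countable spaces we write $\Delta_x=\Delta_{(x,x)}$. This is the $\ell^2$ distance between $y\mapsto P(x,y)P(y,x)/P^2(x,x)$ and its analogue for $Q$. For conductance models, it registers every change of the kernel.

**Lemma 1.** For every $d,A$ and $\delta_1>0$, there are $\delta>0$ and $A'$ with the following property. If $P,Q\in\mathcal C_{d,A}$ and $\|P(x,\cdot)-Q(x,\cdot)\|_1\ge\delta_1$, then $\Delta_y\ge\delta$ for some $y$ with $|y-x|\le A'$.

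*Proof:* See Appendix A.

### B. Overlap of the Past and the Future

Put $\psi(u)=\min(u,u^2)$. This function is increasing, superadditive and $2$-Lipschitz, and $\psi(au)\ge a^2\psi(u)$ for $0\le a\le1$.

On a countable space, let $N_x^-$ and $N_x^+$ count the visits to $x$ during $[1,\tau]$ and $(\tau,\tau+n]$. The *overlap at scale $\delta$* on a set $\mathcal S$ is

$$J_\delta(\tau,n;\mathcal S)=\sum_{x\in\mathcal S}\psi\big(\delta^2\min(N_x^-,N_x^+)\big).$$

We omit $\mathcal S$ when it is the whole space.

### C. Motivating Examples

**Example 1 (Lipschitz systems).** Let $X_{t+1}=F(X_t,W_t)$ on $\mathbb R^d$, with i.i.d. noise of any law and a known bound on the Lipschitz constant of $F(\cdot,w)$. For Gaussian $k$, small cubes satisfy Assumption 1(a). This includes the linear systems of [1], without their stability condition.

**Example 2 (Additive noise).** Let $X_{t+1}=f(X_t)+W_t$ with noise density $e^{-U}$, where $f$ and $U$ have known Lipschitz bounds. The bridge density is proportional to $e^{-U(y-f(x))-U(z-f(y))}$. Moving $x$ and $z$ by at most $h$ changes it by a factor $e^{O(h)}$, uniformly in $y$. Hence small cubes also satisfy Assumption 1(b), whether or not the system is stable.

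## IV. Main Results

Set $b=6\log\gamma$. At each time $t\ge1$, the detector runs two tests at every dyadic scale $\sigma\in[1/\gamma,1]$.

**Bridge test.** Fix a candidate change time $s$ with $(t-\gamma)^+\le s<t$. The *skeleton* consists of the observations at times in $(s+2\mathbb Z)\cap[(s-\gamma)^+,t]$. Two consecutive skeleton points enclose a *midpoint*, and their cells determine its key. Let $N_e$ be the smaller of the numbers of midpoints with key $e$ before and after $s$.

For each key with $N_e\ge2$:

1. Match its $i$th midpoint before $s$ with its $i$th midpoint after $s$, for $i\le N_e$, and subtract their features $\phi$.
2. Put $r_e=\min(\lfloor N_e/2\rfloor,\sigma^{-2})$, and form $\lfloor N_e/(2r_e)\rfloor$ disjoint batches of $2r_e$ consecutive differences.
3. In each batch, let $U$ and $U'$ be the sums over its two halves.

Summing over all batches of all keys, define

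$$H=\sum\langle U,U'\rangle,\qquad V=\sum r_e^2,\qquad S_\sigma(s,t)=10^{-4}\Big(\sigma^2H-\frac{\sigma^4V}{25}\Big).$$

The test fires if $S_\sigma(s,t)\ge b$ for some $s$.

**Local test.** This simpler test, in the spirit of [7], handles a change in one frequently visited cell. For $u\ge(t-2\gamma)^+$, let $u=u_1<u_2<\cdots$ be the successive visits to the cell of $X_u$. Put $R_\sigma(u,r)=\sum_{i\le r}\phi(X_{u_i+1})$. The test fires if two such sums for the same cell, both complete by time $t$, satisfy

$$\|R_\sigma(u,r)-R_\sigma(u',r)\|>r\sigma/8+6\sqrt{rb}.$$

Let $T_\gamma$ be the first time either test fires.

**Theorem 2 (MTBFA Lower Bound).** Under Assumption 1, for every $t$,

$$\mathbb P_\infty(T_\gamma>t)\ge\tfrac12\,\mathbb P_\infty(T_\gamma>t-2\gamma).\tag{4}$$

In particular, $T_\gamma$ and $\min(T_\gamma,2\gamma)$ both have MTBFA at least $\gamma$.

*Proof:* See Appendix B.

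**Theorem 3 (Delay Upper Bound).** Let $\tau,n\le\gamma$.

(i) Under Assumption 1, fix one of the scales $\sigma$. With probability at least $1-\gamma^{-6}$, the inequality

$$\sum_{e:N_e\ge2}\Big(\frac{\Delta_e^2}{\sigma^2}-3\Big)\psi(\sigma^2N_e)\ge10^6b,\tag{5}$$

evaluated at $s=\tau$ and $t=\tau+n$, implies $S_\sigma(\tau,\tau+n)\ge b$, and hence $T_\gamma\le\tau+n$.

(ii) Let $\mathbb X$ be countable and $\delta\in(0,1]$. Suppose that $P(x,x),Q(x,x)\ge\kappa>0$ and $\Delta_x\ge\delta$ for all $x$. Then, with $C$ depending only on $\kappa$,

$$\mathbb P_\tau\big(T_\gamma>\tau+n,\ J_\delta(\tau,n)\ge C\log\gamma\big)\le2/\gamma.$$

*Proof:* See Appendix C.

**Theorem 4 (Positive Recurrent Chains).** Under Assumption 1, let $P,Q$ be positive Harris recurrent and let $X_0\sim\pi_P$. Suppose that $\{x:P(x,\cdot)\ne Q(x,\cdot)\}$ has positive $\pi_P\wedge\pi_Q$ measure. Then there is $C=C(P,Q)$ such that, as $\gamma\to\infty$,

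$$\sup_{C\log\gamma\le\tau\le2\gamma}\mathbb P_\tau(T_\gamma>\tau+C\log\gamma\mid T_\gamma>\tau)\to0.$$

If both kernels also satisfy Doeblin's condition and $m\ge C\log\gamma$, then $\min(T_\gamma,2\gamma)$ has MD $O(\log\gamma)$.

*Proof:* See Appendix D.

For irreducible positive recurrent chains on a countable space, the measure condition says only that $P\ne Q$. If the bridge test is omitted, Theorems 2 and 4 need only Assumption 1(a).

For the converse, take any kernel $K$ on a countable set $\mathbb V$, and attach a mark $i\in\{0,1,2\}$ to each state. For an angle $\alpha$ and a field of angles $\omega=(\omega_x)_{x\in\mathbb V}$, put

$$\theta_\alpha(i)=\tfrac13+\tfrac16\cos(\alpha-2\pi i/3),\qquad P_\omega\big((x,i),(y,j)\big)=K(x,y)\,\theta_{\omega_y}(j).$$

Fix the initial state. A *$\delta$-rotation* is a change from $P_\omega$ to $P_{\omega'}$ with $\omega'_x=\omega_x\pm\delta$ at every $x$. Let $J^Y_\delta$ be the overlap of the first coordinate $Y$, which is a $K$-chain.

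**Theorem 5 (Overlap Is Necessary and Sufficient).** Let $\delta\in(0,1]$ and $m\le\gamma/4$.

(i) Suppose that $T$ has MTBFA at least $\gamma$ under every $P_\omega$. For all $n\ge1$ and $M\ge0$, there are a $\delta$-rotation and a time $\tau\ge m$ such that

$$\mathbb P_\tau\big(T\le\tau+n,\ J^Y_\delta(\tau,n)\le M\ \big|\ T>\tau\big)\le\big(2e^{C_0M}n/\gamma\big)^{1/2},$$

where $C_0$ is an absolute constant.

(ii) Suppose that $K(x,x)\ge\kappa>0$ for all $x$. For every $\delta$-rotation and all $\tau,n\le\gamma$,

$$\mathbb P_\tau\big(T_\gamma>\tau+n,\ J^Y_\delta(\tau,n)\ge C(\kappa)\log\gamma\big)\le3/\gamma.$$

*Proof:* See Appendix E.

For $n\le\sqrt\gamma$ and $M=(\log\gamma)/(4C_0)$, the bound in (i) is at most $\sqrt2\,\gamma^{-1/8}$. Thus even a detector that knows $K$ and $\delta$ needs the order of overlap at which $T_\gamma$ stops.

On the lattice, call $P,Q\in\mathcal C_{d,A}$ *$\delta$-separated* if $\{x:\Delta_x\ge\delta\}$ meets every ball of radius $A$. Define $D^*=\inf_T\sup D_\varepsilon(T)$. The supremum is over $\delta$-separated pairs and initial states. The infimum is over detectors with MTBFA at least $\gamma$ for every kernel in $\mathcal C_{d,A}$ and every initial state.

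**Theorem 6 (Minimax Delay on $\mathbb Z^d$).** Fix $d$, $A\ge36$ and $\varepsilon\in(0,\frac12]$. There is $c>0$ such that the following holds for large $\gamma$, uniformly in $\sqrt\gamma\le m\le\gamma/4$ and $\gamma^{-c}\le\delta\le c$. With $L=\log\gamma$,

$$D^*\asymp\begin{cases}L/\delta^2+(L/\delta^4)^{2/3},&d=1,\\[2pt] L/\delta^2+\dfrac{L/\delta^4}{\log(L/\delta^4)},&d=2,\\[6pt] L^2/\delta^8,&d=3,\\[2pt] \gamma,&d\ge4.\end{cases}$$

For $d\le3$, this order is attained by $T_\gamma$, which uses neither $\delta$ nor the lattice structure.

*Proof:* See Appendix F.

By Lemma 1, the orders $\log\gamma$, $\log\gamma$, $\log^2\gamma$ and $\gamma$ also hold for the class of changes that move every row of the kernel by at least a fixed small amount. The rotations used in the lower bound belong to this class. They have relative entropy of order $\delta^2$ per step in every dimension, so the dependence on $d$ comes from not knowing the kernels.

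## V. Conclusion

False alarms can be controlled without ergodicity, and the delay is governed by how much of its past the chain revisits. Transience is compatible with fast detection, as dimension three shows. In dimension four and above, the past and future intersect too rarely.

Our bounds are sharp in order only, and the numerical constants are not tuned for practice. The matching converse concerns countable spaces. Outside the Doeblin case, the upper bounds for $T_\gamma$ control quantiles of the delay rather than its mean.

## VI. Appendix

### A. Proof of Lemma 1

Suppose the claim fails. Translate $x$ to $0$ and take pointwise limits of the conductances. This yields $P,Q\in\mathcal C_{d,A}$ with $P(0,\cdot)\ne Q(0,\cdot)$ and $\Delta_x=0$ for all $x$.

Thus $Q(x,y)Q(y,x)=\lambda_x^2P(x,y)P(y,x)$ for some $\lambda_x>0$. Symmetry and connectedness force $\lambda_x\equiv\lambda$. Let $w'$ be the conductances of $Q$, and put $h(x)=(w'_x/w_x)^{1/2}$. Reversibility gives

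$$Q(x,y)=\lambda P(x,y)h(y)/h(x),$$

so $P^th=\lambda^{-t}h$. Since $h$ is bounded above and away from zero, $\lambda=1$. Then $h$ is bounded and harmonic, hence constant. This gives $P=Q$, a contradiction. ∎

### B. Proof of Theorem 2

*Bridge test.* Fix $s,t,\sigma$, and suppose that $\tau=s$ or $\tau=\infty$. Condition on the skeleton and on everything before its first point. The keys, the batches and $V$ are then fixed. By the Markov property, the midpoints are independent and have the bridge laws of the kernel in force.

For a batch of size $2r$, write $U=\bar u+Z$ and $U'=\bar u'+Z'$, with $Z,Z'$ independent and centered. Each difference has norm at most $2$, so Hoeffding's lemma gives $\mathbb Ee^{\langle g,Z\rangle}\le e^{2r\|g\|^2}$, and likewise for $Z'$. Integrating (1) with $a=4$ gives $\mathbb Ee^{\|Z\|^2/(64r)}\le3$. By Jensen's inequality,

$$\mathbb Ee^{v\|Z\|^2}\le3^{64rv}\qquad\text{for }0\le v\le1/(64r).$$

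Put $\lambda=10^{-4}\sigma^2$, so that $\lambda r\le10^{-4}$. Integrate out $Z'$, use $\|U\|^2\le2\|\bar u\|^2+2\|Z\|^2$, and apply Cauchy–Schwarz:

$$\mathbb Ee^{\pm\lambda(\langle U,U'\rangle-\langle\bar u,\bar u'\rangle)}\le\mathbb Ee^{2r\lambda^2\|U\|^2\pm\lambda\langle Z,\bar u'\rangle}\le e^{4r\lambda^2(\|\bar u\|^2+\|\bar u'\|^2)+300\lambda^2r^2}.$$

Let $W=\sum(\|\bar u\|^2+\|\bar u'\|^2)$. Multiplying over batches gives

$$\log\mathbb Ee^{\pm\lambda(H-\mathbb EH)}\le\lambda\big(W/2500+0.03\,\sigma^2V\big).\tag{6}$$

Put $\eta=\sigma/16$. With no change, each difference has a mean of norm at most $\eta$. Hence $\mathbb EH\le W/2\le\eta^2V$, and (6) gives $\mathbb Ee^{S_\sigma(s,t)}\le1$. Therefore $S_\sigma(s,t)\ge b$ has conditional probability at most $e^{-b}$.

*Local test.* Subtract from each term of $R_\sigma(u,r)$ its conditional mean given $\mathcal F_{u_i}$, and use a zero increment if that visit never occurs. By (1), the resulting martingale has norm at most $3\sqrt{rb}$, except with conditional probability $2e^{-b}$ given $\mathcal F_u$. With no change, the conditional means within one cell differ by at most $\eta$. So the test cannot fire when all these bounds hold.

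*Survival.* At time $t$ there are at most $\gamma^2$ bridge statistics and $4\gamma^3$ relevant martingales. Given $\mathcal F_{(t-2\gamma)^+}$, the probability that a test fires at $t$ is therefore at most $9\gamma^3e^{-b}\le1/(8\gamma)$.

Let $p_t=\mathbb P_\infty(T_\gamma>t)$, which equals $1$ for $t\le0$. A union bound over $2\gamma$ times gives

$$p_{t-2\gamma}-p_t\le p_{t-4\gamma}/4.$$

If $p_{t-4\gamma}\le2p_{t-2\gamma}$, this implies $p_t\ge p_{t-2\gamma}/2$. Induction proves (4). In particular $p_{2\gamma}\ge1/2$, which gives both MTBFA bounds. ∎

### C. Proof of Theorem 3

*Part (i).* Use the conditioning and notation of Appendix B with $s=\tau$. Let $v_e$ be the contribution of key $e$ to $V$, and put $B=\sum_ev_e\Delta_e^2$. The definition of the batches gives

$$\psi(\sigma^2N_e)/12\le\sigma^4v_e\le\psi(\sigma^2N_e)/2.$$

All differences with key $e$ have means within $2\eta$ of one vector of norm at least $\Delta_e$. Consequently,

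$$\mathbb EH=\tfrac12W-\tfrac12\sum\|\bar u-\bar u'\|^2\ge\tfrac12W-8\eta^2V,\qquad W\ge B-8\eta^2V.$$

Thus $\mathbb EH-W/2500\ge B/4-10\eta^2V$. By the lower tail in (6), with probability at least $1-e^{-b}$,

$$S_\sigma\ge\lambda\Big(\frac B4-\frac{\sigma^2V}8\Big)-b\ge\frac{10^{-4}}{48}\sum_{e:N_e\ge2}\Big(\frac{\Delta_e^2}{\sigma^2}-3\Big)\psi(\sigma^2N_e)-b.$$

Under (5), this is at least $b$.

*Part (ii).* Group the keys by their right endpoint. Superadditivity gives

$$\sum_e\psi(\sigma^2N_e)\le J_\sigma(\tau,n).\tag{7}$$

The next two lemmas provide a reverse inequality.

**Lemma 7.** Let $\ell$ be the minimum of two independent variables, each stochastically dominating $\mathrm{Bin}(\nu,p)$ with $p>0$. For $\sigma\le1$,

$$\mathbb Ee^{-\psi(\sigma^2\ell)}\le e^{-c(p)\psi(\sigma^2\nu)}.$$

*Proof:* Assume $\nu\ge1$. We have

$$\mathbb P(\ell<p\nu/2)\le\min\big(1-p^{2\nu},\,2e^{-p\nu/8}\big)\le e^{-c_1\nu}.$$

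Outside this event, $\psi(\sigma^2\ell)\ge y:=\min(p^2/4,c_1)\,\psi(\sigma^2\nu)$. Since $y\le c_1\nu$, the expectation is at most

$$\min\big\{2e^{-y},\ 1-(1-e^{-c_1})(1-e^{-y})\big\}\le e^{-cy}.\qquad∎$$

**Lemma 8.** Suppose that $P(x,x),Q(x,x)\ge\kappa$ for all $x$. Fix $\tau,n\le\gamma$, $\sigma\le1$ and a set $\mathcal S$. With probability at least $1-1/\gamma$,

$$\sum_{x\in\mathcal S:\,N_{(x,x)}\ge2}\psi(\sigma^2N_{(x,x)})\ge cJ_\sigma(\tau,n;\mathcal S)-Cb,$$

where $c\le1$ and $C$ depend only on $\kappa$.

*Proof:* We may assume $\kappa<1$. Write $P=\kappa I+(1-\kappa)P_0$, and similarly for $Q$. Generate the past from a $P_0$-chain with independent sojourn lengths $G\ge1$, where $\mathbb P(G>g)=\kappa^g$. From each position $i$ of this chain, start a separate $Q_0$-chain. Give these chains a common, fresh sequence of sojourn lengths. The actual future is the branch whose index $i$ labels the sojourn containing time $\tau$. Let $i'$ label the future sojourn containing time $\tau+n$. Both indices are at most $\gamma$.

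First fix deterministic indices $(i,i')$, and condition only on the $P_0$- and $Q_0$-chains. Consider the sojourns preceding these indices. Let $\nu_x$ be the smaller of the numbers of past and future sojourns at $x$, and put $\psi_x=\psi(\sigma^2\nu_x)$. Define two further quantities:

- $\ell_x$ is the smaller of the numbers of past and future sojourns at $x$ of length at least $6$;
- $F_x=\psi(\sigma^2\sum G)$, where the sum is over the $\nu_x$ sojourns on the side that has fewer.

The pairs $(\ell_x,F_x)$ are independent across $x$. Lemma 7 applies to $\ell_x$ with $p=\kappa^5$.

For a small $v=v(\kappa)>0$, we also have $\mathbb Ee^{vF_x}\le e^{C\psi_x}$. If $u=\sigma^2\nu_x\ge1$, this follows from $F_x\le\sigma^2\sum G$. If $0<u<1$, let $\bar G$ be the average length. Then $e^{vF_x}-1\le vu^2\bar G^2e^{v\bar G}$, whose mean is at most $Cu^2$ by Jensen's inequality.

By Markov's inequality, except with probability $2e^{-b}$,

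$$\sum_{\mathcal S}\psi(\sigma^2\ell_x)\ge c\sum_{\mathcal S}\psi_x-b,\qquad v\sum_{\mathcal S}F_x\le C\sum_{\mathcal S}\psi_x+b.$$

With probability at least $1-1/\gamma$, these bounds hold for all $(\gamma+1)^2$ pairs of indices, and every sojourn with index at most $\gamma$ has length at most $Cb$.

Now take the actual indices. A sojourn of length at least $6$ contains three consecutive skeleton points, so $N_{(x,x)}\ge2\ell_x$. The two unfinished sojourns add at most $Cb$ to the overlap, so $J_\sigma(\tau,n;\mathcal S)\le\sum_{\mathcal S}F_x+Cb$. The claim follows. ∎

To finish part (ii), choose a dyadic $\sigma$ with $4/c\le\delta^2/\sigma^2\le16/c$, where $c$ comes from Lemma 8. By that lemma and (7), with probability at least $1-1/\gamma$ the left side of (5) is at least

$$J_\sigma-Cb\ge(\sigma/\delta)^4J_\delta-Cb.$$

Hence $J_\delta\ge C'\log\gamma$ implies (5) for a large $C'$. Since $J_\delta\le\delta^2\gamma$, this event is empty unless $\sigma\ge1/\gamma$. Part (i) completes the proof. ∎

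### D. Proof of Theorem 4

Since $k$ is characteristic, there are a dyadic $\sigma$ and a cell of $\Pi_\sigma$ with two properties. The cell has positive mass under both invariant laws, and it contains a point $x$ with $\|\mu_P(x)-\mu_Q(x)\|\ge\sigma$.

Put $r=\lceil257b/\sigma^2\rceil$ and $n=\lfloor C\log\gamma\rfloor$, with $C$ large. By the ergodic theorem for Harris chains [19, Chapter 17], the cell is visited at least $r$ times in each of $[\tau-n,\tau)$ and $[\tau,\tau+n)$, with probability tending to one. By stationarity, this probability does not depend on $\tau\ge n$.

The martingale bounds of Appendix B hold except with probability $8\gamma^{-3}$. When they hold, the two corresponding sums differ by at least

$$7r\sigma/8-6\sqrt{rb}>r\sigma/8+6\sqrt{rb}.$$

So the local test fires by time $\tau+n$. Dividing by $\mathbb P_\tau(T_\gamma>\tau)\ge1/2$ proves the first claim.

Under Doeblin's condition, occupation frequencies over $n$ steps deviate from their limits by a fixed amount with probability at most $Ce^{-cn}$, from any initial state [20]. The total failure probability is then at most $2/\gamma$ for large $C$. The truncated rule therefore has MD at most $n+8$. ∎

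### E. Proof of Theorem 5

*Part (i).* Choose the angles $\omega_x$ independently and uniformly, and choose independent fair signs for the rotation. Let $\bar{\mathbb P}_\tau$ be the resulting mixture, and put $\bar{\mathbb P}=\bar{\mathbb P}_\infty$. Let $\mathcal G_\tau$ be generated by $\mathcal F_\tau$ and the entire path $Y$. The two mixtures agree on $\mathcal G_\tau$.

Let $\Lambda_\tau$ be their likelihood ratio on $\mathcal G_{\tau+n}$. Given $Y$, the marks at different sites are independent. Thus $\Lambda_\tau=\prod_x\Lambda_{\tau,x}$, where each factor depends only on the marks at its own site. Since the uniform law is invariant under rotation, $\Lambda_{\tau,x}=1$ unless $N_x^-N_x^+>0$.

**Lemma 9.** Almost surely, $\bar{\mathbb E}[\Lambda_\tau^2\mid\mathcal G_\tau]\le\exp\big(C_0J^Y_\delta(\tau,n)\big)$.

*Proof:* We bound the conditional second moment of $\Lambda_{\tau,x}$ in two ways.

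First put $N=N_x^+$. By joint convexity of the $\chi^2$ divergence, the moment is at most

$$\sup_\alpha\frac14\sum_{s,s'=\pm1}(1+z_{ss'})^N,\qquad z_{ss'}=\sum_i\frac{(\theta_{\alpha+s\delta}(i)-\theta_\alpha(i))(\theta_{\alpha+s'\delta}(i)-\theta_\alpha(i))}{\theta_\alpha(i)}.$$

Each $z_{ss'}$ is $O(\delta^2)$, and their average is $O(\delta^4)$. The expression is therefore at most $e^{C\delta^2N}$. When $\delta^2N\le1$, it is at most $1+C\delta^4N^2$. This gives the bound $e^{C\psi(\delta^2N_x^+)}$.

Next assume $N_x^-\ge1$, and let $f$ be the posterior density of $\omega_x$. Whatever the past marks are, $|(\log f)''|\le a:=CN_x^-$. By data processing, the moment is at most $\mathbb E_f\rho^2$, where

$$\rho(\alpha)=\frac{f(\alpha+\delta)+f(\alpha-\delta)}{2f(\alpha)}.$$

Put $\xi=(\log f)'/\sqrt a$ and $u=a\delta^2$. Taylor's theorem and $\int f(\alpha+t)\,d\alpha=1$ give $\mathbb E_fe^{t\xi}\le e^{t^2/2}$ for all real $t$. Taylor's theorem also gives

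$$e^{-u/2}\cosh(\sqrt u\,\xi)\le\rho\le e^{u/2}\cosh(\sqrt u\,\xi).$$

Hence $\mathbb E_f\rho^2\le e^{3u}$. If $u\le1$, then $|\rho-1|\le3u\cosh\xi$. Since $\mathbb E_f\rho=1$, in this case $\mathbb E_f\rho^2\le1+Cu^2$. This gives the bound $e^{C\psi(\delta^2N_x^-)}$.

Take the smaller bound at each site and multiply. ∎

Since $\bar{\mathbb E}T\ge\gamma$ and $m\le\gamma/4$, there is a finite $\bar\tau$ such that

$$Z:=\sum_{\tau=m}^{\bar\tau}\bar{\mathbb P}(T>\tau)\ge\gamma/2,\qquad\text{and then}\qquad\sum_{s=0}^{\bar\tau}\bar{\mathbb P}(T>s)\le2Z.\tag{8}$$

For events $E_\tau$, define

$$\mathbf P(E)=Z^{-1}\sum_{\tau=m}^{\bar\tau}\bar{\mathbb P}_\tau(T>\tau,\ E_\tau).$$

This is an average of the probabilities $\mathbb P_\tau(E_\tau\mid T>\tau)$ over change times and rotations. Note that $\sum_\tau\bar{\mathbb P}(\tau<T\le\tau+n)\le n$. Lemma 9 and two applications of Cauchy–Schwarz give

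$$\mathbf P(T\le\tau+n,\ J^Y_\delta\le M)\le\frac1Z\sum_\tau\Big(e^{C_0M}\,\bar{\mathbb P}(T>\tau)\,\bar{\mathbb P}(\tau<T\le\tau+n)\Big)^{1/2}\le\Big(\frac{2e^{C_0M}n}{\gamma}\Big)^{1/2}.\tag{9}$$

Some term of the average satisfies the same bound.

*Part (ii).* Each $P_\omega$ holds with probability at least $\kappa/6$. Its bridge from $(x,i)$ to itself has law

$$(y,j)\mapsto\frac{K(x,y)K(y,x)}{K^2(x,x)}\,\theta_{\omega_y}(j).$$

The terms with $y=x$, together with $\|\theta_\alpha-\theta_{\alpha\pm\delta}\|_2\ge\delta/6$, show that

$$\Delta_{(x,i)}\ge\kappa^2\delta/6\quad\text{at every state }(x,i).\tag{10}$$

Given $Y$, the numbers of visits to $(x,0)$ before and after $\tau$ are independent binomials with success probabilities at least $1/6$. They are also independent across $x$. Lemma 7 gives $J_\delta\ge cJ^Y_\delta-b$, except with probability $e^{-b}$. Now apply Theorem 3(ii) at scale $\kappa^2\delta/6$. ∎

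### F. Proof of Theorem 6

Put $g(n)=\sqrt n$ for $d=1$ and $g(n)=\log(2n)$ for $d=2$. Define

$$\Phi(n,\sigma)=\begin{cases}\min\{\sigma^2n,\ \sigma^4ng(n)\},&d\le2,\\ \sigma^4\sqrt n,&d=3.\end{cases}$$

For $d\le3$, the order claimed in the theorem is that of the least $n_*$ with $\Phi(n_*,\delta)\ge\log\gamma$.

**Lemma 10.** Let $d\le3$, $P,Q\in\mathcal C_{d,A}$ and $\sigma\in(0,1]$. Let $\mathcal S$ meet every ball of radius $A$. The following hold uniformly in $\sigma$ and the initial state.

(i) $\mathbb E_\tau J_\sigma(\tau,n)\le C\Phi(n,\sigma)$. For $d\le2$, this also holds conditionally on $\mathcal F_\tau$.

(ii) For every $\zeta>0$ there are $c_\zeta,C_\zeta$ such that, if $n\ge C_\zeta$ and $\tau\ge n^{C_\zeta}$, then $J_\sigma(\tau,n;\mathcal S)\ge c_\zeta\Phi(n,\sigma)$ with probability at least $1-\zeta$.

*Proof of (i):* For $d\le2$, use $J_\sigma\le\min\{\sigma^2n,\ \sigma^4\sum_x(N_x^+)^2\}$. By (2), the last sum has conditional mean at most $Cng(n)$.

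For $d=3$, use $J_\sigma\le\sigma^4\sum_xN_x^-N_x^+$. Reversibility and (2) give

$$(P^sQ^t)(x,x)\le C\sum_yP^s(x,y)Q^t(x,y)\le C\max(s,t)^{-3/2}.$$

The sum over $s\ge0$ and $1\le t\le n$ is at most $C\sqrt n$.

*Proof of (ii):* We first reverse the past. Let $\mathbb R_z$ be the law of an independent $P$-chain and $Q$-chain, both started at $z$. Let $E$ be an event determined by $(X_{\tau-s})_{0\le s\le N}$ and the future, where $N\le\tau/2$.

By (2), each value of $X_{\tau-N}$ has probability at most $C\tau^{-d/2}$. Reversing a path changes its probability by a bounded factor. Summing over the values of $X_\tau$ within distance $a\sqrt\tau$ of $X_0$, for $a\ge1$, gives

$$\mathbb P_\tau(E)\le Ce^{-ca^2}+Ca^d\sup_z\mathbb R_z(E).$$

It therefore suffices to prove the bound under $\mathbb R_z$ with arbitrarily small failure probability, using polynomially many steps of the $P$-chain.

*The case $d\le2$.* Start either chain within distance $N^{1/4}$ of a site $y$, with $N$ large. By (2), its number of visits to $y$ in $N$ steps has mean at least $cg(N)$ and second moment at most $Cg(N)^2$. By the Paley–Zygmund inequality,

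$$\mathbb P\big(\text{at least }cg(N)\text{ visits to }y\text{ in }N\text{ steps}\big)\ge c.\tag{11}$$

Write $g=g(n)$. Applying (11) after each first visit shows that the $Q$-chain visits at most $Cn/g$ sites in $n$ steps, in expectation. From any site, it also reaches $\mathcal S$ in a bounded number of steps with probability bounded below. So, with probability at least $1-\zeta$,

$$\sum_{y\in\mathcal S}N_y^+\ge cn,\qquad\sum_y(N_y^+)^2\le C_\zeta ng,\qquad\#\{y:N_y^+>0\}\le C_\zeta n/g.$$

For small $c_\zeta$, sites with $N_y^+<c_\zeta g$ contribute at most half of the first sum. By Cauchy–Schwarz, at least $c'_\zeta n/g$ sites of $\mathcal S$ have $N_y^+\ge c_\zeta g$.

Condition on the $Q$-chain and fix such a site $y$. Then $|y-z|\le An$. Split the $P$-chain at the times $t_i=n^{5^i}$, $0\le i\le I$. For large $n$, its distance from $y$ at time $t_{i-1}$ is at most $2At_{i-1}\le(t_i-t_{i-1})^{1/4}$. By (11), it visits $y$ at least $cg$ times, except with probability $(1-c)^I$.

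By Markov's inequality, at least half of these sites receive $cg$ visits, except with probability $2(1-c)^I$. Take $I$ large. The overlap is then at least a constant times $(n/g)\psi(\sigma^2g)=\Phi(n,\sigma)$.

*The case $d=3$.* Start the two chains anywhere in the ball of radius $\sqrt N$ about $z$, with $N$ large. Let $\Xi$ count the sites of $\mathcal S$ in that ball that both chains visit within $N$ steps. By (2), each chain hits each such site with probability at least $cN^{-1/2}$. Thus $\mathbb E\Xi\ge c\sqrt N$.

Let $G_P=\sum_{t=0}^NP^t$. From $x$, the $P$-chain hits both $y$ and $y'$ with probability at most

$$G_P(x,y)G_P(y,y')+G_P(x,y')G_P(y',y).$$

Moreover, $\sum_yG_P(x,y)^2\le C\sum_{s,t\le N}P^{s+t}(x,x)\le C\sqrt N$. The same bounds hold for $Q$. Cauchy–Schwarz gives $\mathbb E\Xi^2\le CN$, and hence $\mathbb P(\Xi\ge c\sqrt N)\ge c$.

Apply this between the times $t_i=\lfloor n\Gamma^{i-I}\rfloor$, $0\le i\le I$, where $\Gamma\ge2$. By (2), both chains start every stage in the required ball, except with probability $CI/\Gamma$. So some stage succeeds, except with probability $(1-c)^I+CI/\Gamma$. Choose $I$ large and then $\Gamma$ large. A successful stage supplies $c_\zeta\sqrt n$ common sites, each contributing at least $\sigma^4$. ∎

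**Upper bounds.** For $d\ge4$, take $T\equiv\gamma$.

For $d\le3$, put $\mathcal S=\{x:\Delta_x\ge\delta\}$ and $n=\lceil C'n_*\rceil$, with $C'$ chosen below. Fix $\tau\ge m$ and condition on $\mathcal F_{(\tau-\gamma)^+}$. The remaining pre-change stretch has length between $\sqrt\gamma$ and $\gamma$. If the exponent $c$ in the theorem is small, Lemma 10 applies to it.

By Lemmas 8 and 10, for each fixed $\sigma$, with conditional probability at least $1-\varepsilon/4$,

$$J_\sigma\le C_1\Phi(n,\sigma),\qquad\sum_{x\in\mathcal S:\,N_{(x,x)}\ge2}\psi(\sigma^2N_{(x,x)})\ge c_1\Phi(n,\sigma)-Cb.$$

Here the counts are restricted to the detector's window, and $c_1\le1$ and $C_1$ do not depend on $\sigma$ or $C'$.

Let $\sigma$ be the largest dyadic scale with $\delta^2/\sigma^2\ge(3C_1+1)/c_1$. Then $\sigma\asymp\delta$. By (7), the left side of (5) is at least $\Phi(n,\sigma)-Cb$. This exceeds $10^6b$ when $C'$ is large.

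By Theorem 3(i), the bridge test fires at time $\tau+n$, except with conditional probability $\varepsilon/2$. By (4), conditioning instead on $T_\gamma>\tau$ at most doubles this bound. Hence $D_\varepsilon(T_\gamma)\le n$.

**Reduction for the lower bounds.** Let $K$ be the walk in (3). Identify $(x,i)$ with $(3x_1+i,x_2,\dots,x_d)$. Then $P_\omega$ has conductances

$$\theta_{\omega_x}(i)\,\theta_{\omega_y}(j)\,\mathbf 1\{|x-y|\le1\},$$

so it belongs to $\mathcal C_{d,36}$. By (10), rotations through $\delta'=6(2d+1)^2\delta$ are $\delta$-separated.

Use the notation of Appendix E, with $J=J^Y_{\delta'}(\tau,n)$ and with $\mathbf E$ denoting expectation under $\mathbf P$. If $D_\varepsilon(T)\le n$ for all $\delta$-separated pairs, then

$$\mathbf P(T\le\tau+n)\ge1/2.\tag{12}$$

Survival can bias the past, so we bound the overlap by summing over change times. A coincidence $Y_s=Y_{s+u}$ contributes to $\sum_xN_x^-N_x^+$ for at most $\min(u,n)$ values of $\tau$, all with $\tau\ge s$. The Markov property at time $s$ and (8) give

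$$\mathbf EJ\le\frac{\delta'^4}Z\sum_{s\le\bar\tau}\bar{\mathbb P}(T>s)\sum_{u\ge1}\min(u,n)K^u(0,0)\le C\delta^4\sum_{u\ge1}\min(u,n)\,u^{-d/2}.\tag{13}$$

**Lower bound for $d\le3$.** We have $\mathbf EJ\le C\Phi(n,\delta)$. This follows from the conditional form of Lemma 10(i) when $d\le2$, and from (13) when $d=3$. Apply (9) with $M=4C\Phi(n,\delta)$. Together with (12) and Markov's inequality, this gives

$$\Phi(n,\delta)\ge c\log\big(\gamma/(32n)\big).$$

Thus either $n\ge\sqrt\gamma\ge n_*$, or $\Phi(n,\delta)\ge c\log\gamma$. In both cases $n\ge cn_*$.

**Lower bound for $d\ge4$.** In dimension four, (9) loses a power of $\gamma$. We recover it by averaging likelihood ratios over many change times.

Fix small constants $\beta,c_0>0$, and put

$$q=\lceil\gamma^\beta\rceil,\qquad h=\lfloor c_0\gamma/q\rfloor,\qquad n=qh.$$

Call $\tau$ *good* if $C_0J\le\log q$ and $Y[0,\tau]\cap Y(\tau+h,\tau+2n]=\emptyset$. By (13), the first condition fails with $\mathbf P$-probability at most $C\delta^4/\beta$.

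If the second condition fails, it does so through a coincidence $Y_s=Y_{s+u}$ with $u>h$. Each coincidence affects at most $2n$ values of $\tau$. As in (13), those with $u>\gamma$ contribute at most $Cn\sum_{u>\gamma}u^{-2}\le Cc_0$.

For $h<u\le\gamma$, choose a power of two $\ell$ with $2\ell\le u<4\ell$, and let $s\in[i\ell,(i+1)\ell)$. Then $Y[i\ell,(i+1)\ell]$ meets $Y[(i+2)\ell,\infty)$, and $\tau\in[i\ell,(i+5)\ell)$. By (3), the Markov property at time $i\ell$, and (8), this scale contributes at most

$$\frac{5\ell}Z\cdot\frac C{\log\ell}\sum_{i:\,i\ell\le\bar\tau}\bar{\mathbb P}(T>i\ell)\le\frac{C(2Z+\ell)}{Z\log\ell}\le\frac C{\log\gamma}.$$

For large $\gamma$, there are at most $2\beta\log\gamma$ such scales. Therefore

$$\mathbf P(\tau\text{ is not good})\le C(\delta^4/\beta+c_0+\beta).\tag{14}$$

Now divide the change times into blocks $[t_i,t_i+n)$, where $t_i=m+in\le\bar\tau$. Split each block into $h$ arithmetic progressions with step $h$ and $q$ terms. For one progression, put

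$$\bar\Lambda=q^{-1}\sum_{\tau\text{ good}}\Lambda_\tau.$$

Let $\tau<\tau'$ be good terms of this progression. A site contributing to both $\Lambda_\tau$ and $\Lambda_{\tau'}$ would be visited by time $\tau$ and again during $(\tau+h,\tau+2n]$, which is excluded. The two ratios thus depend on disjoint sets of sites, so they are independent given $\mathcal G_{t_i}$ under $\bar{\mathbb P}$. Each has conditional mean $1$ and, by Lemma 9, conditional second moment at most $q$. Hence $\bar{\mathbb E}[\bar\Lambda^2\mid\mathcal G_{t_i}]\le2$.

Summing over the progression and applying Cauchy–Schwarz gives

$$\sum_\tau\bar{\mathbb P}_\tau(\tau\text{ good},\ \tau<T\le\tau+n)\le q\,\bar{\mathbb E}\big[\bar\Lambda;\ t_i<T\le t_i+2n\big]\le q\Big(2\,\bar{\mathbb P}(T>t_i)\,\bar{\mathbb P}(t_i<T\le t_i+2n)\Big)^{1/2}.$$

We have $n\sum_i\bar{\mathbb P}(T>t_i)\le Z+n\le2Z$ and $\sum_i\bar{\mathbb P}(t_i<T\le t_i+2n)\le2$. Summing over all progressions and blocks, and applying Cauchy–Schwarz again, gives

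$$\mathbf P(\tau\text{ good},\ T\le\tau+n)\le(8n/Z)^{1/2}\le4\sqrt{c_0}.\tag{15}$$

Choose $\beta$ and $c_0$ small, and then restrict $\delta$ to be small. The bounds (14) and (15) then sum to less than $1/2$, so (12) fails. Hence $D^*>n\ge c_0\gamma/2$ for large $\gamma$. ∎
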